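\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PK}{\mathcal P^4_{K_A}}
\newcommand{\CC}{\mathcal C}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{Accelerated Linear Attention: A Short Proof of Well-Posedness,
Moment Blow-Up, and Threshold Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated linear attention is a damped Hamiltonian system for a token density
and a momentum potential. Stein, Maier, Li, and Steidl reduced it to a matrix
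ODE, decided for commuting data at rest whether its second moment blows up, and
used this to predict the layer at which a discretized network crosses a given
threshold. We give a shorter, self-contained proof of this chain of results at
full strength. Once the velocity matrix is prescribed, all equations are linear,
and one lemma yields both directions of the ODE--PDE correspondence. Blow-up
follows by integrating the momentum equation once, with no barrier or comparison
argument. The method also gives explicit two-sided bounds on the blow-up time,
as well as existence and uniqueness for non-quadratic initial potentials.
Finally, we shorten the proof of the same authors' invertibility theorem for
local-mobility operators.
\end{abstract}

\section{Introduction}

This paper simplifies the solution theory for accelerated linear attention due
to Stein, Maier, Li, and Steidl~\cite{SMLS}. We begin with the origin of the
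model.

If the layers of a transformer are read as time steps, the tokens form a particle
system and their distribution obeys a transport equation~\cite{CACP}. Adding
momentum in the manner of~\cite{WL} couples this equation to a second one for a
potential~\cite{SLS}. For linear attention, the authors of~\cite{SMLS} analyze
the coupled system in three steps. Their Theorem~7.18, which they call the main
analytical result on this model, identifies strong solutions with solutions of a
matrix ODE. Their Theorem~7.23 gives a criterion for blow-up of the second
moment. Their Theorem~7.26 turns the blow-up into a prediction for discrete
layers. We regard these three statements together as the main theorem
of~\cite{SMLS}.

The original proof treats existence, uniqueness, and continuation by separate
computations, and obtains blow-up by contradiction from an asymptotic barrier
argument. This raises a question:
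\emph{How much of the analysis needs the nonlinearity at all?}

\paragraph{Main results.}
It is needed for local existence, one energy identity, and one integration.
Table~\ref{tab:comparison} compares the resulting proof with the original one.
No result of~\cite{SMLS} is used.

\medskip\noindent
\textbf{1. The ODE--PDE correspondence from one linear lemma.}
We solve the equations for an arbitrary velocity matrix $U_t$
(Lemma~\ref{lem:linear}). The PDE and the matrix ODE then impose the same
condition on $U$, which proves existence and uniqueness together
(Theorem~\ref{thm:correspondence}).

\medskip\noindent
\textbf{2. Blow-up by direct integration.}
The forcing in the scalar momentum equation is a positive constant, while every
other term has a bounded time integral. Hence the lifespan is finite
(Theorem~\ref{thm:blowup}).

\medskip\noindent
\textbf{3. Threshold depth by inversion.}
The first threshold layer is located by applying the inverse of the moment
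function to the Euler error bound (Theorem~\ref{thm:depth}).

\medskip\noindent
\textbf{4. Supplements.}
The same computations bound the blow-up time from both sides
(Corollary~\ref{cor:lifespan}) and remove the restriction to quadratic
potentials (Corollary~\ref{cor:general}). We also reprove the main geometric
result \cite[Theorem~4.3]{SMLS} without its approximation lemma
(Theorem~\ref{thm:mobility}). The quotient Stein metric, the softmax
Hamiltonian calculus, and the experiments of~\cite{SMLS} are not revisited.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\linewidth}p{0.43\linewidth}p{0.28\linewidth}}
\toprule
Result of \cite{SMLS} & Proof in \cite{SMLS} & Proof here\\
\midrule
Theorem 7.18
& Verification for existence; for the converse, a Duhamel formula that is
differentiated to recover the ODE
& One linear lemma, applied in both directions\\
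Proposition 7.22
& Energy; an equation for $S^{-1}$; two Gronwall arguments
& Energy; linearity\\
Theorem 7.23
& Second-order equation for $\log s$; divergence at infinite time; barrier for
an auxiliary ratio; contradiction; comparison of scalar lifespans
& One integration of the momentum equation\\
Theorem 7.26
& Euler error; a time window with a slope bound
& Euler error; inverse function\\
Theorem 4.3
& Density of test functions by cutoff, mollification, and recentering;
Lax--Milgram
& One integrable divergence; Riesz representation\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}
\label{tab:comparison}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:model} sets up the equations. Section~\ref{sec:linear} states
the results on linear attention, and Section~\ref{sec:mobility} treats the
local-mobility operator. Earlier work is discussed in
Section~\ref{sec:related}. The entire proof of the main theorem is in
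Appendix~\ref{app:main}; the supplements are proved in
Appendix~\ref{app:supplements}.

\section{Accelerated Linear Attention as a Dynamical System}\label{sec:model}

In this section, we write the three systems of \cite[Sec.~7]{SMLS} in a common
form and fix the notion of solution. Throughout, $A=A^\top\succ0$ and $V=V^\top$
are $d\times d$ matrices, and $\alpha\in C([0,\infty);[0,\infty))$. We set
\[
\Phi_P(x)\coloneqq\tfrac12x^\top Px,\qquad
S(\rho)\coloneqq\int_{\R^d}xx^\top\rho\dd x,\qquad
M_\rho(\Phi)\coloneqq\int_{\R^d}x\,\nabla\Phi^\top\rho\dd x .
\]

\paragraph{Density, matrix, and token dynamics.}
Each system consists of equations~(a), which are linear when the velocity matrix
$U=U_t\in\R^{d\times d}$ is given, and a closure relation~(b), which determines
$U$. The PDE is
\begin{subequations}\label{eq:pde}
\begin{gather}
\partial_t\rho+\nabla\cdot(\rho\,Ux)=0,\qquad
\partial_t\Phi+\alpha\Phi+\nabla\Phi^\top Ux=\Phi_V,\label{eq:pde-a}\\
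U=M_\rho(\Phi)^\top A.\label{eq:pde-b}
\end{gather}
\end{subequations}
The matrix system for $S,P\in\Sym(d)$ is
\begin{subequations}\label{eq:ode}
\begin{gather}
\dot S=US+SU^\top,\qquad \dot P=V-\alpha P-PU-U^\top P,\label{eq:ode-a}\\
U=PSA.\label{eq:ode-b}
\end{gather}
\end{subequations}
The system for token positions and momenta $X,Y\in\R^{N\times d}$ is
\begin{subequations}\label{eq:tok}
\begin{gather}
\dot X=XU^\top,\qquad \dot Y=XV-\alpha Y-YU,\label{eq:tok-a}\\
U=\tfrac1NY^\top XA.\label{eq:tok-b}
\end{gather}
\end{subequations}
Inserting (b) into (a) gives the equations as displayed in~\cite{SMLS}. The flow
of the field $x\mapsto U_tx$ is the invertible matrix $G_t$ defined by
\begin{equation}\label{eq:G}
\dot G=UG,\qquad G_0=I_d .
\end{equation}

\paragraph{Strong solutions.}
For $I=[0,T)$, let
\[
\CC(I)\coloneqq C\bigl(I;C^1_\loc(\R^d)\bigr)\cap
W^{1,1}_\loc\bigl(I;C^0_\loc(\R^d)\bigr).
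\]
As in~\cite{SMLS}, a \emph{strong solution} of \eqref{eq:pde} is a pair
$\rho,\Phi\in\CC(I)$ with three properties. It takes its initial values
pointwise. The integral $M_{\rho_t}(\Phi_t)$ converges absolutely for almost
every $t$ and is locally integrable in $t$. Finally, \eqref{eq:pde} holds on
every compact subset of $\R^d$ for almost every $t$.

\paragraph{Admissible densities and tangent vectors.}
For a smooth, positive, integrable weight $m$, let $H^1(m)$ be the Hilbert space
of functions that lie in $L^2(m)$ together with their distributional gradient.
The \emph{regular tangent space} is
\[
T_m\coloneqq\Bigl\{\sigma\in C^\infty(\R^d):\ \sigma/m\in L^2(m),\
\int_{\R^d}\sigma\dd x=0\Bigr\}.
\]
The class $\PK$ consists of the smooth positive probability densities $\rho$
under which $|x|^4$ and $|x|^2|\nabla\log\rho|^2$ are integrable. The
\emph{effective tangent space} $T^{\mathrm{eff}}_\rho$ consists of the elements
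of $T_\rho$ of the form $-\nabla\cdot(\rho\,M_\rho(\Psi)^\top Ax)$ with
$\Psi\in C^\infty\cap H^1(\rho)$.

\paragraph{Standard tools.}
We use two facts from ODE theory \cite[Chapters~I and~III]{Hale}. An ODE whose
right-hand side is continuous on $[0,\infty)\times\R^n$ and locally Lipschitz in
the state has a unique maximal solution, which is global or unbounded. A linear
ODE with coefficients in $L^1_\loc(I)$ has a unique locally absolutely
continuous solution on all of $I$, and in \eqref{eq:G} we have
$\det G_t=\exp\int_0^t\tr U$. We also use that, for a vector field $W$ and its
distributional divergence,
\begin{equation}\label{eq:div}
W,\ \nabla\cdot W\in L^1(\R^d)\quad\Longrightarrow\quad
\int_{\R^d}\nabla\cdot W\dd x=0 .
\end{equation}
Indeed, take $\chi\in C_c^\infty$ with $\chi(0)=1$ and let $r\to\infty$ in
$|\int\chi(x/r)\,\nabla\cdot W\dd x|\le r^{-1}\|\nabla\chi\|_\infty\|W\|_{L^1}$.

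\section{Linear Attention: Correspondence, Blow-Up, and Effective Depth}
\label{sec:linear}

This section states the three parts of the main theorem and the two auxiliary
results behind them. Their proofs are in Appendix~\ref{app:main}. The last
subsection records two further consequences of the method.

\subsection{Strong Solutions and Exact Correspondence}

We first disregard the closure relations.

\begin{lemma}[Prescribed velocity]\label{lem:linear}
Let $U\in L^1_\loc(I;\R^{d\times d})$ and $P_0\in\Sym(d)$, and let $\rho_0$ be a
$C^1$ probability density with finite second moment $S_0=S(\rho_0)$. Let $(S,P)$
and $G$ solve the linear equations \eqref{eq:ode-a} and \eqref{eq:G}. Then
\eqref{eq:pde-a} has exactly one solution in $\CC(I)^2$ with initial data
$(\rho_0,\Phi_{P_0})$, namely
\begin{equation}\label{eq:lift}
\rho_t=(G_t)_\#\rho_0,\qquad \Phi_t=\Phi_{P_t}.
\end{equation}
Its moments converge absolutely and satisfy
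\begin{equation}\label{eq:moments}
S(\rho_t)=G_tS_0G_t^\top=S_t\succ0,\qquad M_{\rho_t}(\Phi_t)=S_tP_t .
\end{equation}
\end{lemma}

By the last identity, \eqref{eq:pde-b} and \eqref{eq:ode-b} are the same
condition on $U$. This is the content of the correspondence.

\begin{theorem}[{ODE--PDE correspondence; \cite[Theorem~7.18]{SMLS}}]
\label{thm:correspondence}
Let $\rho_0\in\PK$, $S_0=S(\rho_0)$, and $P_0\in\Sym(d)$.
\begin{enumerate}
\item (Matrix system) There is a unique maximal solution
$(S,P)\in C^1([0,\Tm);\Sym(d)^2)$ of \eqref{eq:ode} starting at $(S_0,P_0)$, and
$S_t\succ0$ throughout.
\item (Existence) If $G$ solves \eqref{eq:G} with $U=PSA$, then \eqref{eq:lift}
is a strong solution of \eqref{eq:pde} with initial data $(\rho_0,\Phi_{P_0})$,
and \eqref{eq:moments} holds.
\item (Converse) Any strong solution with these data is a restriction of this
one.
\item (Admissibility) For all $t<\Tm$, we have $\rho_t\in\PK$ and
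$\partial_t\rho_t\in T^{\mathrm{eff}}_{\rho_t}$.
\end{enumerate}
\end{theorem}

Every $S_0\succ0$ is the second moment of a Gaussian in $\PK$. The statements
about $(S,P)$ here and below therefore hold for all $S_0\succ0$.

\subsection{Continuation and Moment Blow-Up}

A solution of the linear system \eqref{eq:ode-a} cannot break down while $U$ is
bounded, and the energy controls $U$ through the single scalar $\tr(VS)$. This
gives both parts of \cite[Proposition~7.22]{SMLS} at once.

\begin{proposition}[Continuation]\label{prop:continuation}
In Theorem~\ref{thm:correspondence}, $\Tm<\infty$ implies
$\limsup_{t\uparrow\Tm}\tr(VS_t)=+\infty$. In particular, $S_t$ is unbounded if
$\Tm<\infty$, and $\Tm=\infty$ if $V\preceq0$.
\end{proposition}

For commuting data at rest, the sign condition on $V$ is also necessary.

\begin{theorem}[{Moment blow-up; \cite[Theorem~7.23]{SMLS}}]\label{thm:blowup}
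In Theorem~\ref{thm:correspondence}, let $P_0=0$ and
$\alpha\le\bar\alpha<\infty$, and let $A,S_0,V$ commute. Fix a common
orthonormal eigenbasis $(e_i)$, with respective eigenvalues $a_i,s_{i,0},v_i$,
and put $s_i(t)=e_i^\top S_te_i$.
\begin{enumerate}
\item (Blow-up) If $V$ has a positive eigenvalue, then $\Tm<\infty$. For some
$i$ with $v_i>0$, both $s_i(t)$ and $\int|x|^2\rho_t\dd x$ tend to infinity as
$t\uparrow\Tm$.
\item (Monotonicity) Whenever $v_i>0$, we have $\dot s_i>0$ on $(0,\Tm)$.
\item (Global existence) If $V$ has no positive eigenvalue, then $\Tm=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}[Why bounded damping cannot prevent blow-up]
The momentum in direction $e_i$ equals
$-\frac1{2a_i}\frac{\dd}{\dd t}s_i^{-1}$, so its time integral is at most
$1/(2a_is_{i,0})$. Bounded friction can thus absorb only a bounded impulse,
whereas the forcing supplies the impulse $v_it$.
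\end{remark}

\subsection{Finite-Token Layers and Activation Thresholds}

We now pass to discrete layers. Let $X_0\in\R^{N\times d}$ have full column rank
and put $S_0=X_0^\top X_0/N$. Write \eqref{eq:tok} as $\dot Z=F(t,Z)$ with
$Z=(X,Y)$. The layers with step size $h$ are the Euler iterates
\[
Z^h_{\ell+1}=Z^h_\ell+hF(\ell h,Z^h_\ell),\qquad
Z^h_\ell=(X^h_\ell,Y^h_\ell),\qquad Z^h_0=(X_0,0).
\]
Assume the hypotheses of Theorem~\ref{thm:blowup}, that $V$ has a positive
eigenvalue, and that $\alpha\in C^1$. Fix an index $i$ as in item~1 of that
theorem. For $R>s_{i,0}$, let $t_R$ be the unique time with $s_i(t_R)=R$, and let
\[
L_R(h)\coloneqq\inf\bigl\{\ell\in\mathbb N_0:\
\tfrac1N|X^h_\ell e_i|^2\ge R\bigr\}.
\]

\begin{theorem}[{Threshold depth; \cite[Theorem~7.26]{SMLS}}]\label{thm:depth}
Fix $R>s_{i,0}$. Then $L_R(h)<\infty$ for small $h>0$, and
$hL_R(h)=t_R+O_R(h)$. Consequently,
$\lim_{R\to\infty}\lim_{h\downarrow0}hL_R(h)=\Tm$.
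\end{theorem}

\subsection{Lifespan Bounds and General Potentials}

The following two statements go beyond~\cite{SMLS} and are not needed for the
theorems above. They are proved in Appendix~\ref{app:supplements}. The first
makes the limiting depth in Theorem~\ref{thm:depth} quantitative.

\begin{cor}[Two-sided lifespan bound]\label{cor:lifespan}
In item~1 of Theorem~\ref{thm:blowup}, let
$\omega=(\max_ia_iv_is_{i,0})^{1/2}$. Then
\[
\frac{\pi}{2\omega}\le\Tm\le\frac{\pi}{2\omega}+\frac{\bar\alpha}{2\omega^2}.
\]
If $\alpha\equiv\bar\alpha$, then also $\Tm\ge\bar\alpha/(2\omega^2)$.
\end{cor}

\begin{remark}[Meaning of the bound]
The times $\pi/(2\omega)$ and $1/(2\omega^2)$ are the lifespans of the undamped
and of the first-order dynamics, both computed in \cite[Sec.~7]{SMLS}. The cases
$\bar\alpha=0$ and $\alpha\equiv\bar\alpha\to\infty$ show that neither constant
in the upper bound can be lowered.
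\end{remark}

The second statement uses the moment $M=M_\rho(\Phi)$ as an unknown in place
of~$P$.

\begin{cor}[Non-quadratic potentials]\label{cor:general}
Let $\rho_0$ be a $C^1$ probability density with finite second moment, and let
$\Phi_0\in C^1(\R^d)$ satisfy $\int|x||\nabla\Phi_0|\rho_0\dd x<\infty$. Then
\eqref{eq:pde} has a unique maximal strong solution with these data. Its
lifespan is that of the solution of
\begin{equation}\label{eq:SM}
\dot S=US+SU^\top,\qquad \dot M=UM-MU-\alpha M+SV
\end{equation}
with $U=M^\top A$ and initial value $(S(\rho_0),M_{\rho_0}(\Phi_0))$.
\end{cor}

\section{Invertibility of the Local-Mobility Operator}\label{sec:mobility}

In this section, we apply \eqref{eq:div} to the geometric part of~\cite{SMLS}.
Let $B=B^\top\succ0$, let $m$ be a smooth, positive, integrable weight, and set
\[
L\Phi\coloneqq-\nabla\cdot(mB\nabla\Phi),\qquad
\mathcal E(\Phi,\Psi)\coloneqq\int_{\R^d}\nabla\Phi^\top B\nabla\Psi\,m\dd x .
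\]
The \emph{regular cotangent space} $T_m^*$ consists of the functions
$\Phi\in C^\infty\cap H^1(m)$ with $L\Phi/m\in L^2(m)$, taken modulo constants.
The Otto and softmax mobilities of~\cite{SMLS} are particular choices of
$(m,B)$.

\begin{theorem}[{Local mobility; \cite[Theorem~4.3]{SMLS}}]\label{thm:mobility}
Suppose that $\|\Phi\|_{L^2(m)}^2\le C\,\mathcal E(\Phi,\Phi)$ for some $C$ and
all $\Phi\in H^1(m)$ with $\int\Phi\,m\dd x=0$.
\begin{enumerate}
\item (Green identity) If $[\Phi]\in T_m^*$ and $\Psi\in H^1(m)$, then
$\int\Psi\,L\Phi\dd x=\mathcal E(\Phi,\Psi)$.
\item (Invertibility) The map $L\colon T_m^*\to T_m$ is a linear isomorphism.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:supplements}.

\section{Related results}\label{sec:related}

\emph{The theorems and their original proofs.}
Theorems~\ref{thm:correspondence}, \ref{thm:blowup}, \ref{thm:depth},
and~\ref{thm:mobility} are due to Stein, Maier, Li, and Steidl~\cite{SMLS}, and
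we know of no other proofs of them. We keep several of their ingredients:
characteristics, the change of variables for admissibility, the energy, the
token representation $X=X_0G^\top$, $Y=XP$, and the variational solution of the
elliptic equation. Our threshold argument is a shorter arrangement of theirs and
rests on the classical Euler estimate~\cite{HNW}. The blow-up argument is
different from theirs.

\emph{Linear velocity fields and matrix reductions.}
Matrix equations for Stein flows with bilinear kernels appear in
\cite{LGBP,SL}. Stein, Li, and Steidl \cite[Sec.~4]{SLS} introduced
\eqref{eq:pde} and \eqref{eq:tok}. For elliptically contoured densities and
$P_0=0$, they already wrote the matrix equations through the velocity matrix, as
in \eqref{eq:ode}. What we add is the use of that matrix as a free coefficient,
a familiar device for mean-field equations. Bethencourt de Le\'on and Holm
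\cite[Theorem~5.4]{BH} similarly use linearity at fixed attention weights to
continue solutions of a different model. The commutator form of \eqref{eq:SM}
follows the pattern of Euler--Poincar\'e equations with an advected
quantity~\cite{HMR}.

\emph{Blow-up under damping.}
Blow-up of Gaussian solutions of first-order attention equations was found
in~\cite{CACP}. Damped second-order differential inequalities with power
nonlinearities have long been studied in connection with wave equations; see
\cite{Souplet} for nonexistence of global solutions and \cite[Sec.~2]{FIW} for
lifespan estimates by comparison with subsolutions. We use none of these
results.

\emph{Integration by parts on non-compact spaces.}
Implication \eqref{eq:div} is the Euclidean case of Gaffney's Stokes theorem for
complete manifolds~\cite{Gaffney}. Deriving Green identities from it is
classical.

\begin{thebibliography}{99}

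\bibitem{BH}
A.~Bethencourt de Le\'on and D.~D. Holm.
A geometric theory for nonequilibrium transformer dynamics.
arXiv:2611.10691, 2026.

\bibitem{CACP}
V.~Castin, P.~Ablin, J.~A. Carrillo, and G.~Peyr\'e.
A unified perspective on the dynamics of deep transformers.
arXiv:2501.18322, 2025.

\bibitem{Evans}
L.~C. Evans.
\emph{Partial Differential Equations}.
American Mathematical Society, 2nd edition, 2010.

\bibitem{FIW}
K.~Fujiwara, M.~Ikeda, and Y.~Wakasugi.
Estimates of lifespan and blow-up rates for the wave equation with a
time-dependent damping and a power-type nonlinearity.
arXiv:1609.01035, 2016.

\bibitem{Gaffney}
M.~P. Gaffney.
A special Stokes's theorem for complete Riemannian manifolds.
\emph{Ann. of Math.}, 60:140--145, 1954.

\bibitem{HNW}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner.
\emph{Solving Ordinary Differential Equations I}.
Springer, 2nd edition, 1993.

\bibitem{Hale}
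J.~K. Hale.
\emph{Ordinary Differential Equations}.
Krieger, 2nd edition, 1980.

\bibitem{HMR}
D.~D. Holm, J.~E. Marsden, and T.~S. Ratiu.
The Euler--Poincar\'e equations and semidirect products with applications to
continuum theories.
\emph{Adv. Math.}, 137:1--81, 1998.

\bibitem{LGBP}
T.~Liu, P.~Ghosal, K.~Balasubramanian, and N.~Pillai.
Towards understanding the dynamics of Gaussian--Stein variational gradient
descent.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{Souplet}
P.~Souplet.
Nonexistence of global solutions to some differential inequalities of the second
order and applications.
\emph{Portugal. Math.}, 52(3), 1995.

\bibitem{SL}
V.~Stein and W.~Li.
Towards understanding accelerated Stein variational gradient flow -- analysis of
generalized bilinear kernels for Gaussian target distributions.
arXiv:2509.04008, 2025.

\bibitem{SLS}
V.~Stein, W.~Li, and G.~Steidl.
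SympFormer: Accelerated attention blocks via inertial dynamics on density
manifolds.
arXiv:2603.16535, 2026.

\bibitem{SMLS}
V.~Stein, L.~Maier, W.~Li, and G.~Steidl.
SympFormer: Inertial attention blocks from damped Hamiltonian dynamics on spaces
of probability measures.
arXiv:2610.31600, 2026.

\bibitem{WL}
Y.~Wang and W.~Li.
Accelerated information gradient flow.
\emph{J. Sci. Comput.}, 90, 2022.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:linear}}\label{app:main}

\subsection{Strong Solutions and Exact Correspondence}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:linear}}]
Let $D=\partial_t+(U_tx)\cdot\nabla$. For $f\in\CC(I)$, the chain
rule\footnote{To check it in this class, put $\gamma_t=G_ty$ and write
$f_t(\gamma_t)-f_r(\gamma_r)=(f_t-f_r)(\gamma_t)+[f_r(\gamma_t)-f_r(\gamma_r)]$.
On a compact time interval, $\gamma$ stays in a closed ball $K$, and the two
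terms are bounded by $|\int_r^t\|\partial_tf\|_{C(K)}|$ and by a constant times
$|\gamma_t-\gamma_r|$. This gives absolute continuity. Dividing by $t-r$ gives
the derivative, outside a null set of times that is independent of $y$.}
gives $\frac{\dd}{\dd t}f_t(G_ty)=(Df)_t(G_ty)$. Hence, for $c\in L^1_\loc(I)$,
\begin{equation}\label{eq:transport}
Df+cf=0\quad\Longleftrightarrow\quad f_t=e^{-\int_0^tc}\,f_0\circ G_t^{-1}.
\end{equation}
The formula on the right defines an element of $\CC(I)$ for any $f_0\in C^1$,
because $(\lambda,H)\mapsto\lambda f_0(H\,\cdot)$ is continuous into $C^1(K)$
and continuously differentiable into $C(K)$ for every closed ball $K$.

The first equation in \eqref{eq:pde-a} is $D\rho+(\tr U)\rho=0$. By
\eqref{eq:transport}, it is equivalent to
$\rho_t=\rho_0\circ G_t^{-1}/\det G_t=(G_t)_\#\rho_0$. Next, $\Phi_P\in\CC(I)$
and
\[
(D+\alpha)\Phi_P=\tfrac12x^\top\bigl(\dot P+PU+U^\top P+\alpha P\bigr)x=\Phi_V ,
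\]
so the second equation in \eqref{eq:pde-a} is $(D+\alpha)(\Phi-\Phi_P)=0$. Since
$\Phi-\Phi_P$ vanishes at $t=0$, it is equivalent to $\Phi=\Phi_P$, again by
\eqref{eq:transport}.

Substituting $x=G_ty$ gives $S(\rho_t)=G_tS_0G_t^\top$. This matrix solves the
first equation in \eqref{eq:ode-a} and hence equals $S_t$. It is positive
definite because a density gives no mass to hyperplanes. Finally,
$\nabla\Phi_t=P_tx$ gives $M_{\rho_t}(\Phi_t)=S_tP_t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:correspondence}}]
1 and 2. System \eqref{eq:ode} is continuous in $t$ and polynomial on the vector
space $\Sym(d)^2$, so it has a unique maximal solution. Apply
Lemma~\ref{lem:linear} with the continuous matrix $U=PSA$. By
\eqref{eq:moments}, $S_t\succ0$ and \eqref{eq:pde-b} holds.

3. Given a strong solution on $I$, apply Lemma~\ref{lem:linear} with
$U=M_\rho(\Phi)^\top A$. The solution must be \eqref{eq:lift}, and
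\eqref{eq:moments} gives $U=PSA$ almost everywhere. Thus $U$ has a continuous
representative and $(S,P)$ is a $C^1$ solution of \eqref{eq:ode} on $I$. It is
therefore a restriction of the maximal one.

4. The density $\rho_t$ is smooth and positive. Under $x=G_ty$ we have
$\nabla\log\rho_t(x)=G_t^{-\top}\nabla\log\rho_0(y)$, so both integrals defining
$\PK$ remain finite. The fourth moment gives
$\Phi_t\in C^\infty\cap H^1(\rho_t)$. Hence
$\partial_t\rho_t=-\nabla\cdot(\rho_tU_tx)$, which holds for every $t$ by
continuity, has the required form with $\Psi=\Phi_t$. It lies in $T_{\rho_t}$
because it is smooth,
$\partial_t\rho_t/\rho_t=-\tr U_t-(U_tx)\cdot\nabla\log\rho_t\in L^2(\rho_t)$,
and \eqref{eq:div} applies to $W=\rho_tU_tx$.
\end{proof}

\subsection{Continuation and Moment Blow-Up}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:continuation}}]
For $M=SP$, the product rule and \eqref{eq:ode-a} give
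\begin{equation}\label{eq:M}
\dot M=UM-MU-\alpha M+SV .
\end{equation}
Since $U=M^\top A$ and $\tr(U(UM-MU))=0$, it follows that
\begin{equation}\label{eq:energy}
\frac{\dd}{\dd t}\bigl[\tr(M^\top AM)-\tr(VS)\bigr]
=2\tr(U\dot M)-2\tr(USV)=-2\alpha\tr(M^\top AM)\le0 .
\end{equation}
Suppose that $\Tm<\infty$ and that $\tr(VS)$ is bounded above. As $A\succ0$, the
matrices $M$ and $U$ are then bounded. So \eqref{eq:ode-a} is a linear system
with bounded coefficients on a bounded interval, and $(S,P)$ is bounded. This
contradicts maximality. The remaining claims follow from
$\tr(VS)\le\lambda_{\max}(V)\tr S$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:blowup}}]
Item~3 is part of Proposition~\ref{prop:continuation}. The right-hand side of
\eqref{eq:ode} preserves diagonal matrices in the basis $(e_i)$, so $S$ and $P$
stay diagonal. Fix $i$ with $v_i>0$ and drop the index. The diagonal entries
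satisfy
\begin{equation}\label{eq:scalar}
\dot s=2aps^2,\qquad v=\dot p+(\alpha+2asp)\,p,\qquad s(0)=s_0,\quad p(0)=0 .
\end{equation}
Since $v>0$, an integrating factor shows that $p>0$ for $t>0$. Hence $\dot s>0$,
which is item~2. The energy inequality \eqref{eq:energy} for the one-dimensional
system \eqref{eq:scalar} gives
\begin{equation}\label{eq:p}
as^2p^2\le v(s-s_0),\qquad\text{so that}\qquad p\le\sqrt{v/a}\;s^{-1/2}.
\end{equation}
Now integrate the second equation in \eqref{eq:scalar}, using the first in the
forms $p=\dot s/(2as^2)$ and $2asp=\dot s/s$. For every $t<\Tm$,
\begin{equation}\label{eq:impulse}
vt=p(t)+\int_0^t\frac{\alpha\,\dot s}{2as^2}\dd r+\int_0^t\frac{p\,\dot s}{s}\dd r .
\end{equation}
By \eqref{eq:p} and $\dot s\ge0$, the right-hand side is at most
\[
\sqrt{\frac{v}{as_0}}+\frac{\bar\alpha}{2a}\int_{s_0}^\infty\frac{\dd s}{s^2}
+\sqrt{\frac va}\int_{s_0}^\infty\frac{\dd s}{s^{3/2}}<\infty .
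\]
Therefore $\Tm<\infty$. By Proposition~\ref{prop:continuation},
$\sum_jv_js_j$ is unbounded above, so some $s_j$ with $v_j>0$ is unbounded.
Being increasing, it tends to infinity, and so does
$\int|x|^2\rho_t\dd x=\tr S_t\ge s_j(t)$.
\end{proof}

\subsection{Finite-Token Layers and Activation Thresholds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:depth}}]
Let $U=PSA$, $X=X_0G^\top$, and $Y=XP$. Then \eqref{eq:G} and \eqref{eq:ode-a}
give \eqref{eq:tok-a}, while $X^\top X/N=GS_0G^\top=S$ gives \eqref{eq:tok-b}.
Thus $Z=(X,Y)$ solves $\dot Z=F(t,Z)$ on $[0,\Tm)$ with $Z(0)=(X_0,0)$, and
$|X(t)e_i|^2/N=s_i(t)$.

Fix $T\in(t_R,\Tm)$. Since $F$ is $C^1$, the number
$\kappa=\max_{[0,T]}\|\ddot Z\|$ is finite. Moreover, the maps $F(t,\cdot)$,
$t\le T$, have a common Lipschitz constant $\Lambda$ on the ball of radius
$1+\max_{[0,T]}\|Z\|$. The errors $\varepsilon_\ell=\|Z_\ell^h-Z(\ell h)\|$ obey
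$\varepsilon_{\ell+1}\le(1+\Lambda h)\varepsilon_\ell+\kappa h^2$ whenever
$\varepsilon_\ell\le1$ and $(\ell+1)h\le T$. If $\kappa Te^{\Lambda T}h\le1$,
induction gives
$\varepsilon_\ell\le\kappa\ell h^2(1+\Lambda h)^\ell\le\kappa Te^{\Lambda T}h$
for $\ell h\le T$. Hence there is a constant $C$ with
\[
\bigl|\tfrac1N|X^h_\ell e_i|^2-s_i(\ell h)\bigr|\le Ch\qquad(\ell h\le T).
\]
Such a layer is below the threshold if $s_i(\ell h)<R-Ch$, and reaches it if
$s_i(\ell h)\ge R+Ch$. By Theorem~\ref{thm:blowup}, the map $R\mapsto t_R$ is
the inverse of $s_i$; it is increasing and $C^1$ on $(s_{i,0},\infty)$ and tends
to $\Tm$. For small $h$ we thus have $R-Ch>s_{i,0}$ and $t_{R+Ch}+h\le T$, and
\[
t_{R-Ch}\le hL_R(h)<t_{R+Ch}+h .
\]
Both bounds equal $t_R+O_R(h)$, which proves the theorem.
\end{proof}

\section{Proofs of the Supplements}\label{app:supplements}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:lifespan}}]
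Fix $i$ with $v_i>0$, use the notation of \eqref{eq:scalar}, and put
$\omega_i=\sqrt{avs_0}$. Write $s=s_0/\cos^2\varphi$ with $\varphi\in[0,\pi/2)$.
Then $\varphi$ is continuous and increasing, vanishes at $0$, and is $C^1$ for
$t>0$. The first equation in \eqref{eq:scalar} and the first inequality in
\eqref{eq:p} read
\[
p=\frac{v}{\omega_i^2}\sin\varphi\cos\varphi\;\dot\varphi,\qquad
p\le\frac{v}{\omega_i}\sin\varphi\cos\varphi .
\]
Thus $\dot\varphi\le\omega_i\le\omega$. For an index that blows up,
$\varphi\to\pi/2$, which gives $\Tm\ge\pi/(2\omega)$. Since
$\dot s/s=2\tan\varphi\,\dot\varphi$, identity \eqref{eq:impulse} yields, for
every $i$ with $v_i>0$,
\[
t\le\frac{\sin\varphi\cos\varphi}{\omega_i}+\frac{\bar\alpha}{2\omega_i^2}
+\frac1{\omega_i}\int_0^{\varphi}2\sin^2\theta\dd\theta
=\frac{\varphi}{\omega_i}+\frac{\bar\alpha}{2\omega_i^2}.
\]
Choosing $i$ with $\omega_i=\omega$ gives the upper bound. If
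$\alpha\equiv\bar\alpha$, take an index that blows up and keep only the middle
term of \eqref{eq:impulse}. This gives
$\Tm\ge\bar\alpha/(2\omega_i^2)\ge\bar\alpha/(2\omega^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:general}}]
Prescribe $U\in L^1_\loc(I)$ and let $(S,P)$ solve \eqref{eq:ode-a} with initial
value $(S(\rho_0),0)$. As in the proof of Lemma~\ref{lem:linear},
\eqref{eq:transport} shows that the only solution of \eqref{eq:pde-a} in
$\CC(I)^2$ with data $(\rho_0,\Phi_0)$ is
\[
\rho_t=(G_t)_\#\rho_0,\qquad
\Phi_t=\Phi_{P_t}+e^{-\int_0^t\alpha}\,\Phi_0\circ G_t^{-1}.
\]
Substituting $x=G_ty$ shows that its moment converges absolutely and equals
\[
M_t=S_tP_t+e^{-\int_0^t\alpha}\,G_tM_{\rho_0}(\Phi_0)G_t^{-1}.
\]
The first summand solves \eqref{eq:M}, whose derivation did not use the closure
relation. The second solves the homogeneous part of \eqref{eq:M}. Hence $(S,M)$
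is the unique solution of the linear system \eqref{eq:SM} with the stated
initial value. Strong solutions of \eqref{eq:pde} on $I$ and solutions of the
closed system \eqref{eq:SM} on $I$ are therefore both in bijection with those
$U$ for which $U=M^\top A$ almost everywhere. Any such $U$ has a continuous
representative. The closed system is polynomial in $(S,M)$ and so has a unique
maximal solution.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mobility}}]
1. Let $W=\Psi\,mB\nabla\Phi$. Since $mB\nabla\Phi$ is smooth, the product rule
for distributions gives
$\nabla\cdot W=m\,\nabla\Psi^\top B\nabla\Phi-\Psi\,L\Phi$. By Cauchy--Schwarz
in $L^2(m)$, both terms and $W$ itself are integrable. Now apply \eqref{eq:div}.

2. Item~1 with $\Psi=1$ shows that $L$ maps $T_m^*$ into $T_m$. With
$\Psi=\Phi$, it shows that $L\Phi=0$ only for constant $\Phi$. Let
$\sigma\in T_m$. By the assumed Poincar\'e inequality, $\mathcal E$ is an
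equivalent inner product on the closed subspace of $H^1(m)$ where
$\int\Psi\,m\dd x=0$. The functional $\Psi\mapsto\int\sigma\Psi\dd x$ is bounded
there because $\sigma/m\in L^2(m)$. The Riesz representation theorem yields
$\Phi$ with $\mathcal E(\Phi,\Psi)=\int\sigma\Psi\dd x$ on this subspace. Both
sides vanish for constant $\Psi$, so the identity holds on all of $H^1(m)$. In
particular, $L\Phi=\sigma$ weakly. An $H^1$ weak solution of a uniformly
elliptic divergence-form equation on a ball, with smooth coefficients and smooth
right-hand side, is smooth in the interior \cite[Sec.~6.3.1, Theorem~3]{Evans}.
Applying this on every ball gives $\Phi\in C^\infty$. Since
$L\Phi/m=\sigma/m\in L^2(m)$, we conclude that $[\Phi]\in T_m^*$.
\end{proof}

\end{document}
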